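# A Hybrid Method for Global Density Power Divergence Minimization with Application to Robust Location and Scatter Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic hybrid method that converges from any warmstart to the *global* minimum of the density power divergence objective for the $p$-variate Gaussian model, whenever that minimum exists. For fixed dimension and tuning parameter, relative accuracy $\varepsilon$ costs $n^p\,\mathrm{polylog}(n/\varepsilon)$ operations in exact real arithmetic, uniformly over all samples of size $n$. For $p=1$, it costs $O\big(n(\log\log(n/\varepsilon))^2\big)+\mathrm{polylog}(n/\varepsilon)$. The distance to the set of global minimizers decays R-quadratically with no assumption on the Hessian. For Gaussian samples with a fraction of arbitrary outliers below an explicit threshold, a variant almost surely needs only $O(n)$ operations at fixed accuracy as $n\to\infty$. Under the Exponential Time Hypothesis, the worst-case exponent of $n$ on a Turing machine cannot be $o(p)$.

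**KEYWORDS**

Minimum density power divergence estimator; global optimization; Newton's method; polynomial surrogates; computational complexity

## 1. Introduction

Many robust estimators are defined as global minimizers of non-convex functions but are computed by local iterations. Properties of the former, such as a high breakdown point, need not carry over to the latter (Hawkins and Olive, 2002). It is therefore natural to ask whether the estimator, as defined, can be computed efficiently.

We study this question for the *minimum density power divergence* (MDPD) estimator of Basu et al. (1998). Given $\alpha>0$ and data $x_1,\dots,x_n\in\mathbb R^p$, it minimizes

$$H_n(\theta)=\int_{\mathbb R^p}f^{1+\alpha}(x|\theta)\,dx-\Big(1+\frac1\alpha\Big)\frac1n\sum_{i=1}^n f^\alpha(x_i|\theta).\tag{1}$$

Here $f(\cdot|\theta)$ is a Gaussian density with unknown location and scatter.

Anum and Pokojovy (2023) combined projected gradient descent with Newton's method. For $p=1$ and a scale bounded away from zero, their Theorems 4.2 and 4.3 state that a stationarity residual tends to zero from any warmstart. They also give quadratic convergence if the iterates converge to an interior point whose Hessian eigenvalues lie in a prescribed interval. These theorems provide neither global optimality nor a run-time bound, and the multivariate problem without robust warmstarts is left for future work. For $p>1$, Chakraborty et al. (2024) report convergence difficulties with iterative reweighting and propose a componentwise estimator instead. We know of no earlier polynomial-time guarantee for globally minimizing (1) on arbitrary samples, even for $p=1$.

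Global guarantees exist for related problems. Bernholt and Fischer (2004) compute the Minimum Covariance Determinant estimator in time $n^{O(p^2)}$, and Erickson et al. (2006) give upper and conditional lower bounds for least median of squares regression. Closest in technique are Li and Schmidt (2015), who fit univariate Gaussian mixtures in $L^1$, and Lee et al. (2019), who find the mode of a Gaussian kernel density estimate with *fixed* bandwidth. Both replace Gaussians by Taylor polynomials and apply the algorithms of Renegar (1992), and we borrow this idea. Summarizing Gaussian sums by moments goes back to Greengard and Strain (1991).

Two further obstacles arise in (1). The scatter matrix ranges over a non-compact set, and its optimal value can be arbitrarily ill-conditioned. Moreover, the two terms of (1) can nearly cancel, so additive approximations of the Gaussian sum do not control the relative error. We show that every global minimizer obeys a tail bound *relative to the amount left after this cancellation*. This reduces the problem to $O(n^p)$ subsamples, and to logarithmically many if $p=1$.

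For the objective (1), our main result (Theorem 3.5) strengthens the theorem of Anum and Pokojovy in four ways:

- Stationarity is replaced by global optimality.
- The error in the objective and the cost are bounded uniformly in the data and the warmstart.
- R-quadratic convergence requires no Hessian condition.
- Any fixed dimension is allowed.

Their Theorem 4.2 also covers general smooth objectives. We make no claim for those, since black-box global minimization with a cost polylogarithmic in $1/\varepsilon$ is impossible in that class (Nemirovski and Yudin, 1983).

Section 2 describes the global minimizers. Section 3 presents the method and the main theorem. Section 4 treats contaminated Gaussian samples and the lower bound. Proofs are in the Supplement.

## 2. Theoretical Properties of the MDPD Estimator

Write the scatter matrix as $\Gamma\Gamma^\top$, with $\Gamma$ lower triangular with positive diagonal. The parameter $\theta=(\mu,\Gamma)$ ranges over an open set $\Theta\subset\mathbb R^m$, where $m=p(p+3)/2$. For $p=1$, it is $(\mu,\sigma)$. Put

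$$z_i=\Gamma^{-1}(x_i-\mu),\qquad q_i=\frac\alpha2\|z_i\|^2,\qquad w_i=e^{-q_i},\qquad \kappa=\frac{\alpha}{(1+\alpha)^{1+p/2}}<\frac12 .$$

Evaluating the integral in (1) gives $H_n=-(2\pi)^{-p\alpha/2}(1+1/\alpha)F$, where

$$F(\theta)=(\det\Gamma)^{-\alpha}\,\tau(\theta),\qquad \tau(\theta)=\frac1n\sum_{i=1}^n w_i-\kappa<1.\tag{2}$$

Up to an orthogonal factor, every invertible affine map $z=Ax-b$ has the form $\Gamma^{-1}(x-\mu)$. We may thus evaluate $F$ at any such map, with $|\det A|^\alpha$ in place of $(\det\Gamma)^{-\alpha}$.

Let $H_n^*=\inf H_n$ and $F^*=\sup F$. Observations are counted with multiplicity, and for $p=1$ a hyperplane is a point. Consider the condition

**(E)** *No affine hyperplane contains more than $\kappa n$ observations.*

It forces $n\ge3$. Criteria of this kind are classical for related estimators (Davies, 1987), and we record the following elementary one for completeness.

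**Lemma 2.1.** *If (E) fails, then $H_n^*=-\infty$. If (E) holds, then $H_n^*<0$ is attained, and $\{H_n\le -t\}$ is a compact subset of $\Theta$ for each $t>0$.*

For $0<\varepsilon\le1/4$, define

$$Q=2\log\frac{2^{p\alpha+4}}{\varepsilon\min\{1,\alpha\}},\qquad R=\sqrt{2Q/\alpha},\qquad L=\log(n/\varepsilon).$$

The *core* of a global minimizer is $\mathcal C=\{i:\|z_i\|\le R\}$. For $\varepsilon=1/4$, we write $R_0$ and $\mathcal C_0$.

**Lemma 2.2.** *Assume (E). At every global minimizer, $\tau>0$, $|\mathcal C|>\kappa n$, and*

$$\frac1n\sum_i w_iz_i=0,\qquad \frac1n\sum_i w_iz_iz_i^\top=\tau I,\tag{3}$$

$$\frac1n\sum_{i\notin\mathcal C}w_i\le\frac{\varepsilon\tau}4,\qquad \frac1n\sum_{i\notin\mathcal C}w_i\|z_i\|^2\le\frac{\varepsilon\tau}2.\tag{4}$$

The bounds (4) are proportional to $\tau$, however small it is, although $R$ does not depend on the sample.

Stationarity alone gives no approximation guarantee, as the next example shows.

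**Example 2.3.** Let $p=1$ and $\alpha=1/2$, so that $\kappa\approx0.272$. The sample $(-M,-1,1,M)$ with $M>1$ satisfies (E), and $F^*\ge F(0,1)>0.1$. After division by $M$, it tends to $(-1,0,0,1)$ as $M\to\infty$.

For this limiting sample, the derivative of $t\mapsto F(0,t^{-1/2})$ has the sign of $1-2\kappa-(t-1)e^{-t/4}$. This expression has a simple zero in $(1,2)$, where it changes from positive to negative. There, $\partial_\mu^2F<0$ because all $\alpha z_i^2<1$, while $\partial_\mu F$ and $\partial_\mu\partial_\sigma F$ vanish by symmetry.

By the implicit function theorem, the original objective has, for large $M$, a nondegenerate local minimizer with $H_n/H_n^*=O(M^{-1/2})$. A gradient or Newton iteration started there never moves.

## 3. New Hybrid Optimization Method

We count arithmetic operations, comparisons and evaluations of $\sqrt{\cdot}$, $\exp$ and $\log$ on real numbers at unit cost. Unless stated otherwise, constants in $O(\cdot)$ depend only on $p$ and $\alpha$. The letter $c$ in an exponent denotes an absolute constant.

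Fix a constant $\lambda\ge1$. A family of subsets of $\{1,\dots,n\}$ is called *adequate* if, for some global minimizer $\theta^*$, it has a member $S$ with

$$\mathcal C\subset S\subset\{i:\|z_i\|\le\lambda R\}.\tag{5}$$

Let $K=O(\log(1/\varepsilon))$ be the least odd integer with $K\ge8\lambda^2Q$. Define

$$T(q)=\sum_{j=0}^K\frac{(-q)^j}{j!},\qquad F_S(\theta)=(\det\Gamma)^{-\alpha}\Big(\frac1n\sum_{i\in S}T(q_i)-\kappa\Big).$$

The surrogate $F_S$ depends on the observations only through the *moments* $\sum_{i\in S}x_i^{\beta}$, where $\beta$ runs over the multi-indices with $|\beta|\le2K$. The next three lemmas assume (E) and $0<\varepsilon\le1/4$.

**Lemma 3.1.** *For every $S$, we have $F_S\le F$ on $\Theta$. If $S$ satisfies (5), then $F_S(\theta^*)\ge(1-\varepsilon/2)F^*$.*

**Lemma 3.2.** *Given the moments of a set $S$ with $|S|>\kappa n$, one can compute $\theta_S\in\Theta$ with $F_S(\theta_S)\ge(1-\varepsilon/2)\max F_S$, together with $F_S(\theta_S)$, in $O(K^{cp^2}\log n)$ operations.*

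**Lemma 3.3.** *The moments of all members of an adequate family can be computed as follows.*

*(i) For any $p$, take $\lambda=2p+1$. The family has $O(n^p)$ members, and the cost is $O(n^pK^p\log^{2p-1}n)$.*

*(ii) For $p=1$, take $\lambda=5$. The family has $O(L)$ members, and the cost is $O(n\log^2L+L^3)$.*

The method alternates a search over these surrogates with a safeguarded Newton step.

**Algorithm 3.4.** *Fix $\varepsilon\in(0,1/2]$ and put $\varepsilon_k=\varepsilon^{2^k}/(2k+2)$.*

0. *Test (E). If it fails, report $H_n^*=-\infty$ and stop. Otherwise, choose any $\theta^{(0)}\in\Theta$.*

*For $k=0,1,2,\dots$, perform the following steps.*

1. *Apply Lemma 3.3 with tolerance $\varepsilon_k$, using (ii) if $p=1$. Apply Lemma 3.2 to each member $S$ with $|S|>\kappa n$. Let $\theta_G$ be a point $\theta_S$ with the largest value $F_S(\theta_S)$.*

2. *If $\nabla^2H_n(\theta^{(k)})$ is positive definite, form the Newton point*
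$$\theta_N=\theta^{(k)}-\nabla^2H_n(\theta^{(k)})^{-1}\nabla H_n(\theta^{(k)}).$$
*Accept $\theta^{(k+1)}=\theta_N$ if $\theta_N\in\Theta$ and*
$$H_n(\theta_N)\le\min\{H_n(\theta^{(k)}),\,(1-\varepsilon_k)H_n(\theta_G)\}.$$

3. *If no Newton point is accepted, let $\theta^{(k+1)}$ be whichever of $\theta^{(k)}$ and $\theta_G$ has the smaller objective value.*

**Theorem 3.5.** *Fix $p\ge1$ and $\alpha>0$. Step 0 takes $O(n^p\log n)$ operations, and $O(n)$ if $p=1$. For every sample satisfying (E) and every warmstart, the following statements hold.*

*(1) The values $H_n(\theta^{(k)})$ are non-increasing, and*
$$0\le H_n(\theta^{(k+1)})-H_n^*\le\varepsilon^{2^k}\,|H_n^*|\qquad\text{for all }k\ge0.$$

*(2) With $L_k=\log(n/\varepsilon_k)$, iteration $k$ takes*
$$O\big(n^pL_k^{cp^2}\big)\ \text{operations},\qquad\text{and}\qquad O\big(n\log^2L_k+L_k^{c}\big)\ \text{if }p=1.$$

*(3) Let $\mathcal M$ be the set of global minimizers. There are $C,\beta>0$, depending on the sample, such that*
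$$\operatorname{dist}(\theta^{(k+1)},\mathcal M)\le C\varepsilon^{\beta2^k}\qquad\text{for all }k\ge0.$$

*(4) If the Hessian is nonsingular at some accumulation point $\theta^*$, then the whole sequence converges to $\theta^*\in\mathcal M$. The Newton point is accepted for all large $k$, and*
$$\|\theta^{(k+1)}-\theta^*\|=O(\|\theta^{(k)}-\theta^*\|^2),$$
*with a sample-dependent constant.*

In particular, the first iteration already has certified relative accuracy $\varepsilon$. For $p=1$, it costs as much as $O((\log\log(n/\varepsilon))^2)$ evaluations of $H_n$, plus a polylogarithmic term. No lower bound on the scale is imposed. Step 1 is still executed after Newton's method takes over, since it supplies the certificate.

## 4. Run-Time Analysis

### 4.1. Contaminated Gaussian Samples

The factor $n^p$ can be avoided when the cancellation in (2) is not severe.

**Theorem 4.1.** *Suppose that (E) holds and that $\tau(\theta^*)\ge\tau_0$ at some global minimizer, where $\tau_0\in(0,1)$ is known. With the test in Step 0 omitted and a different adequate family in Step 1, statements (1), (3) and (4) of Theorem 3.5 remain true, and iteration $k$ takes*
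$$O\big(n\log^p(1/\varepsilon_k)+L_k^{cp^2}\big)$$
*operations. The constant also depends on $\tau_0$.*

**Corollary 4.2.** *Fix $0\le\gamma<\kappa$. Let the sample be obtained from the first $n$ terms of an i.i.d. nonsingular Gaussian sequence by replacing at most $\gamma n$ of them arbitrarily. There is $\tau_0=\tau_0(p,\alpha,\gamma)>0$ such that, almost surely, the hypotheses of Theorem 4.1 hold for all large $n$ and all replacements.*

For such samples, fixed accuracy costs $O(n)$ operations in every fixed dimension. For $p=1$, the threshold $\kappa$ is the point-contamination breakdown bound of Basu et al. (1998).

### 4.2. A Lower Bound

The $p$-SUM problem asks whether some $p$ among $N$ given integers sum to zero. By standard padding, the integers may be taken distinct and nonzero.

**Theorem 4.3.** *Fix $p\ge2$ and a rational $\alpha>0$. Consider a $p$-SUM instance with $N\ge(p+2)/\kappa$ distinct nonzero integers of absolute value at most $U$. In near-linear time, it can be transformed into a sample of size $n\le2N$ in $\mathbb R^p$ that satisfies (E) and has rational coordinates of $O(\log(NU))$ bits, such that approximating $H_n^*$ within a factor of 2 decides the instance.*

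Pătraşcu and Williams (2010) showed that, under the Exponential Time Hypothesis, $p$-SUM on numbers of $O(p\log N)$ bits cannot be solved in time $N^{o(p)}$. Under that hypothesis, no Turing machine algorithm approximates $H_n^*$ within a factor of 2 in time $n^{o(p)}$, even when the minimum is known to exist.

## 5. Conclusions

In fixed dimension, the Gaussian MDPD objective can be minimized globally, without a warmstart, at a cost polynomial in $n$ and $\log(1/\varepsilon)$. The cost is nearly linear in $n$ for all univariate samples and for the contaminated multivariate samples of Corollary 4.2.

Our upper bounds count exact real operations, and their polylogarithmic factors come from general-purpose real algebraic geometry. We have not implemented the method and make no claim about its practical speed. The optimal exponent of $n$ for $p\ge2$ remains open.

## SUPPLEMENTARY MATERIALS

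### S1. Algorithmic Tools

We use three known results.

**Fact A** (Renegar, 1992; see also Basu et al., 2006, Chapter 13). *Let $Z\subset\{u\in\mathbb R^m:\|u\|\le\rho\}$ be defined by $O(m)$ real polynomial equations and inequalities of degree at most $D\ge2$, and let $0<\eta<\rho$. For fixed $m$, one can list $O(D^{cm})$ points in $O(D^{cm}\log(2\rho/\eta))$ operations so that every connected component of $Z$ is within distance $\eta$ of a listed point.*

**Fact B** (Chazelle and Matoušek, 1996). *For fixed $p$ and $\nu>0$, one can find deterministically, in $O(n)$ operations, a $\nu$-net of $O(1)$ observations. This is a set meeting every region that is defined by at most two quadratic inequalities and contains at least $\nu n$ observations.*

**Fact C** (Bentley, 1980). *Given $n$ weighted points and $n$ query points in $\mathbb R^d$, with $d$ fixed, the total weight of the points dominated coordinatewise by each query can be found with $O(n\log^dn)$ additions and comparisons altogether.*

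### S2. Proofs for Section 2

*Proof of Lemma 2.1.* Suppose a hyperplane contains more than $\kappa n$ observations. Place $\mu$ on it, and choose a scale along it so large that those observations alone give $\tau>0$. Letting the scale in the normal direction tend to zero gives $F\to\infty$.

Now assume (E). A large multiple of the identity matrix gives $F>0$. Suppose $F(\theta)\ge t>0$. Then $\det\Gamma\le t^{-1/\alpha}$. Since
$$\kappa+\tau\le\frac{\#\{i:w_i>\tau/2\}}n+\frac\tau2,$$
more than $\kappa n$ observations satisfy $\|z_i\|\le r:=\sqrt{(2/\alpha)\log(2/\tau)}$. By (E), they include a nondegenerate simplex. Let $B$ be the matrix of its edges at one vertex.

There are finitely many such matrices, so $|\det B|\ge v>0$ with $v$ independent of $\theta$. Hadamard's inequality gives $v/\det\Gamma\le(2r)^p$, and hence
$$t\le\tau\,(2r)^{p\alpha}v^{-\alpha}.$$
The right side tends to zero with $\tau$. Thus $\tau$ is bounded below and $r$ is bounded above. It follows that $\Gamma^{-1}B$, and so $\Gamma^{-1}$, is bounded. Together with the bound on $\det\Gamma$, this confines $\Gamma$ to a compact set of nonsingular matrices. Finally, $\mu=x_i-\Gamma z_i$ is bounded, where $x_i$ is a vertex of the simplex. Compactness and attainment follow. ∎

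*Proof of Lemma 2.2.* We have $\tau>0$ because $F^*>0$. Replace $z_i$ by $(I+E)z_i+e$ and differentiate $F$ at $(E,e)=0$. This gives
$$\tau\operatorname{tr}E=\frac1n\sum_iw_i(z_i^\top Ez_i+z_i^\top e)$$
for all $E$ and $e$, which is (3).

Next, compare the minimizer with the map $z_i\mapsto z_i/2$. Global optimality gives $n^{-1}\sum_iw_i^{1/4}-\kappa\le2^{p\alpha}\tau$, so
$$\frac1n\sum_i(w_i^{1/4}-w_i)\le2^{p\alpha}\tau .$$
All summands are nonnegative. For $q\ge1$, we have $(1+q)e^{-q/4}\le2$ and $e^{-q/4}\le2(e^{-q/4}-e^{-q})$. Since $q_i>Q\ge1$ outside $\mathcal C$,
$$\frac1n\sum_{i\notin\mathcal C}(1+q_i)w_i\le4e^{-Q/2}\,2^{p\alpha}\tau=\frac{\varepsilon\min\{1,\alpha\}}4\,\tau.$$
This proves (4). Finally, $|\mathcal C|/n\ge\kappa+\tau-\varepsilon\tau/4>\kappa$. ∎

### S3. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Since $K$ is odd, Taylor's formula gives
$$0\le e^{-q}-T(q)\le\frac{q^{K+1}}{(K+1)!}\qquad(q\ge0).$$
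Thus $F_S\le F$.

Now evaluate at $\theta^*$ and put $Q'=\lambda^2Q$. For $i\in S$, we have $q_i\le Q'\le K/8$, so
$$w_i-T(q_i)\le q_i\Big(\frac{eQ'}K\Big)^K\le q_ie^{-K}\le q_iw_i\,e^{Q'-K}.$$
By (3), $n^{-1}\sum_iq_iw_i=p\alpha\tau/2$. Also, $e^{Q'-K}\le e^{-Q/2}\le\varepsilon2^{-p\alpha-4}$. The Taylor errors therefore reduce $\tau$ by at most $\varepsilon\tau/4$. By (4), omitting the observations outside $S$ loses at most another $\varepsilon\tau/4$. ∎

*Proof of Lemma 3.2.* The main point is to rescale the problem so that the required precision does not depend on the data.

**Normalization.** By (E), the covariance matrix of $S$ is nonsingular. Let $V$ be its Cholesky factor and $\bar x$ the mean of $S$. The points $y_i=V^{-1}(x_i-\bar x)$, $i\in S$, have mean zero and identity covariance. In particular, $\|y_i\|^2\le pn$.

Put $\delta=|S|/n-\kappa\in(0,1)$ and parametrize $\Theta$ by
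$$z_i=\sqrt\delta\,(Ay_i-b),$$
with $A$ lower triangular with positive diagonal. Write $u=(A,b)\in\mathbb R^m$. Then $F_S=\delta^{1+p\alpha/2}(\det V)^{-\alpha}\Phi$, where
$$\Phi(u)=(\det A)^\alpha P(u),\qquad P(u)=1-\frac1{n\delta}\sum_{i\in S}\big(1-T(q_i)\big).$$
The polynomial $P$ has degree at most $2K$. Its coefficients follow from the moments in $O(K^{cm})$ operations. Moreover,
$$\frac1{n\delta}\sum_{i\in S}q_i=\frac{|S|}n\cdot\frac\alpha2\|u\|^2.\tag{6}$$

**Location of the maximizers.** We claim that $1-T(q)\ge q/(K+1)$ for all $q\ge0$. For $q\le K$, this follows from $1-T(q)\ge1-e^{-q}\ge q/(1+q)$. For $q\ge K$, pairing consecutive terms of $T$ gives $T(q)\le1-q$.

By (6), therefore, $P\le1$, and $P\ge0$ implies
$$\|u\|\le\rho:=\sqrt{2(K+1)/(\alpha\kappa)}.$$

At $A=(\alpha pn)^{-1/2}I$ and $b=0$, all $q_i$ with $i\in S$ are at most 1, so $T(q_i)\ge1-q_i$. Then (6) gives $P\ge1/2$, whence
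$$\Phi^*:=\sup\Phi\ge\tfrac12(\alpha pn)^{-p\alpha/2}.$$
Since $\Phi$ tends to zero when a diagonal entry of $A$ does and $u$ stays bounded, the supremum is attained. At every maximizer,
$$A_{jj}\ge(\Phi^*)^{1/\alpha}\rho^{1-p},\qquad P\ge\Phi^*\rho^{-p\alpha}.$$
Both bounds are at least $(nK)^{-C_1}$. Here and below, $C_1,C_2,C_3$ depend only on $p$ and $\alpha$.

**Required precision.** We have $|T'(q)|\le(1+q)^K$. The factor $\delta$ in $q_i$ cancels the factor $1/\delta$ in $P$ upon differentiation. Hence, for $\|u\|\le\rho+1$,
$$\|\nabla P(u)\|\le\max_{i\in S}\ \alpha(1+q_i)^K\|Ay_i-b\|(1+\|y_i\|)\le(nK)^{C_2K}.$$
Recall that $\varepsilon\ge e^{-K}$. For $\eta=(nK)^{-C_3K}$ with $C_3$ large enough, a move of length at most $\eta$ from a maximizer changes each of the $p+1$ factors $A_{jj}^\alpha$ and $P$ by a relative amount at most $\varepsilon/(2p+2)$. The new point has positive diagonal and satisfies $\Phi\ge(1-\varepsilon/2)\Phi^*$.

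**Computation.** Let $Z$ be the set of critical points of $\Phi$ at which $P>0$. It is defined by
$$A_{jj}>0,\qquad P>0,\qquad \alpha P+A_{jj}\frac{\partial P}{\partial A_{jj}}=0\quad(1\le j\le p),$$
together with the vanishing of the remaining partial derivatives of $P$. These conditions are polynomial for every real $\alpha$.

Two points in a connected component of a semialgebraic set are joined within it by a continuous path that is $C^1$ outside finitely many points. Thus $\Phi$ is constant on each component of $Z$, and some component consists of maximizers.

Apply Fact A. Among the listed points with positive diagonal, return one with the largest $\Phi$. It has the required accuracy. Since $\log(2\rho/\eta)=O(K\log(nK))$, the cost is $O(K^{cp^2}\log n)$. ∎

### S4. Proof of Lemma 3.3

Fix a global minimizer, and let $z_i$ and $\mathcal C$ refer to it.

**(i)** Compute a $\kappa$-net $\mathcal N$ by Fact B. For each $x_\circ\in\mathcal N$ and each nonsingular matrix $B=(x_{i_1}-x_\circ,\dots,x_{i_p}-x_\circ)$, include the set
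$$S(x_\circ,B)=\{i:\|B^{-1}(x_i-x_\circ)\|_\infty\le1\}.$$
There are $O(n^p)$ such sets.

Adequacy follows from the classical maximal-determinant (Auerbach basis) argument. Since $|\mathcal C|>\kappa n$, some $x_\circ\in\mathcal N$ belongs to the core, and the core affinely spans $\mathbb R^p$. Choose $i_1,\dots,i_p\in\mathcal C$ to maximize $|\det B|$. Cramer's rule gives $\mathcal C\subset S(x_\circ,B)$. The columns of $\Gamma^{-1}B$ have norm at most $2R$, so $\|z_i\|\le R+2pR$ for all $i\in S(x_\circ,B)$.

To compute the moments, fix $x_\circ$ and the first $p-1$ columns of $B$, and extend those columns to a basis. Let $(y_i,t_i)\in\mathbb R^{p-1}\times\mathbb R$ be the coordinates of $x_i-x_\circ$ in this basis. If the last column is $x_j-x_\circ$, then $t_j\ne0$ and
$$B^{-1}(x_i-x_\circ)=(y_i-t_iy_j/t_j,\ t_i/t_j).$$
If $t_i=0$, membership of $i$ does not depend on $j$. Otherwise, it is equivalent to
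$$|t_i|\le|t_j|,\qquad \frac{y_{il}}{t_i}-\frac1{|t_i|}\le\frac{y_{jl}}{t_j}\le\frac{y_{il}}{t_i}+\frac1{|t_i|}\quad(1\le l<p).$$
These are $2p-1$ dominance inequalities between a vector depending only on $i$ and one depending only on $j$. Apply Fact C with each of the $O(K^p)$ monomials $x_i^\beta$ as weights. This handles all $j$ in $O(nK^p\log^{2p-1}n)$ operations. There are $O(n^{p-1})$ choices of the fixed part.

**(ii)** Put $h=\lfloor\kappa n\rfloor+1$. Since $\kappa<1/2$ and $n\ge3$, we have $h+1\le n$. Let $\mathcal N$ consist of the order statistics whose ranks are multiples of $h$. Then $|\mathcal N|\le1/\kappa$, and $\mathcal N$ meets every interval containing at least $h$ observations.

For $x_\circ\in\mathcal N$, let $d_1\le\dots\le d_n$ be the ordered distances $|x_i-x_\circ|$. By (E), $d_h>0$. Include the sets $\{i:|x_i-x_\circ|\le r'\}$ for
$$r'\in\{d_h\}\cup\{2^jd_{h+1}:0\le j\le J\},\qquad J=\big\lceil\log_2\big(2R(2n)^{1/\alpha}\sqrt{\alpha n}\big)\big\rceil=O(L).$$

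Take $x_\circ$ in the core, and let $\sigma$ be the optimal scale. At the parameter $(x_\circ,\sqrt{\alpha n}\,d_{h+1})$, at least $h+1$ weights are at least $1-1/(2n)$. Hence $\tau\ge1/(2n)$ at that parameter, and
$$\sigma^{-\alpha}\ge F^*\ge(2n)^{-1}\big(\sqrt{\alpha n}\,d_{h+1}\big)^{-\alpha}.$$
Consequently,
$$r:=\max_{i\in\mathcal C}|x_i-x_\circ|\le2R\sigma\le2^Jd_{h+1}.$$
As $|\mathcal C|\ge h$, either $r=d_h$ or $r\ge d_{h+1}$. In both cases, some listed radius lies in $[r,2r]$. Its set satisfies (5) with $\lambda=5$.

The required order statistics take $O(n)$ operations by linear-time selection. For each $x_\circ$, assign the observations to the $O(L)$ shells between consecutive radii by binary search, at cost $O(n\log L)$. Split each shell into blocks of at most $2K$ observations.

The moments of a block are the first $2K+1$ coefficients of the power series $\sum_i(1-x_it)^{-1}$. Adding these fractions along a balanced tree and performing one power series division takes $O(K\log^2K)$ operations with fast polynomial arithmetic (von zur Gathen and Gerhard, 2013). There are $O(n/K+L)$ blocks. Cumulative sums over the shells finish the computation within $O(n\log^2L+L^3)$ operations. ∎

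### S5. Proof of Theorem 3.5

**Step 0.** For $p=1$, a value repeated more than $\kappa n$ times belongs to the set $\mathcal N$ of Lemma 3.3(ii). Counting the multiplicities of its elements takes $O(n)$ operations.

For $p\ge2$, condition (E) fails if the sample does not span $\mathbb R^p$ affinely. Otherwise, it suffices to test hyperplanes spanned by observations. For each affinely independent $(p-1)$-tuple, project along its affine hull onto a plane and sort the observations by slope. This counts the observations on all hyperplanes through the tuple, at total cost $O(n^p\log n)$.

**(1)** Put $e(\theta)=1-H_n(\theta)/H_n^*\ge0$. Adequacy and Lemmas 3.1 and 3.2 give
$$F(\theta_G)\ge\max_SF_S(\theta_S)\ge(1-\varepsilon_k/2)^2F^*,$$
so $e(\theta_G)\le\varepsilon_k$. An accepted Newton point satisfies $H_n(\theta_N)\le(1-\varepsilon_k)^2H_n^*$. In either branch,
$$e(\theta^{(k+1)})\le2\varepsilon_k\le\varepsilon^{2^k}.\tag{7}$$
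Monotonicity is enforced by Steps 2 and 3.

**(2)** Add the cost in Lemma 3.3 to the number of sets times the cost in Lemma 3.2, using $K=O(L_k)$. Steps 2 and 3 take $O(n)$ operations.

**(3)** By (7) and Lemma 2.1, all iterates with $k\ge1$ lie in the compact set $\{H_n\le H_n^*/2\}$. The function $e$ is real analytic on $\Theta$ and has zero set $\mathcal M$. Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4) gives $\operatorname{dist}(\theta,\mathcal M)\le Ce(\theta)^\beta$ on that compact set. Now apply (7).

**(4)** By (3), $\theta^*\in\mathcal M$, so the Hessian at $\theta^*$ is positive definite. On a sufficiently small ball $\mathcal U\subset\Theta$ centered at $\theta^*$, the Hessian is positive definite and $e(\theta)\asymp\|\theta-\theta^*\|^2$. The Newton map $\mathsf N$ then satisfies, for some $C$ and all $\theta\in\mathcal U$,
$$\|\mathsf N(\theta)-\theta^*\|\le C\|\theta-\theta^*\|^2\le\tfrac12\|\theta-\theta^*\|,\qquad e(\mathsf N(\theta))\le Ce(\theta)^2\le e(\theta).$$
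If $\theta^{(k)}\in\mathcal U$ and $k$ is large, (7) yields
$$e(\theta_N)\le4C\varepsilon_{k-1}^2=\frac{C(2k+2)}{k^2}\,\varepsilon_k\le\varepsilon_k.$$
Hence $H_n(\theta_N)\le(1-\varepsilon_k)H_n^*\le(1-\varepsilon_k)H_n(\theta_G)$. The Newton point is accepted and lies in $\mathcal U$. Since the sequence visits $\mathcal U$ at arbitrarily large indices, induction proves the claim. ∎

### S6. Proofs for Section 4

*Proof of Theorem 4.1.* Let $\mathcal N$ be a $\nu$-net with $\nu=\min\{\kappa,\tau_0/(16R_0^2)\}$. For $x_\circ\in\mathcal N$ and each nonsingular $B$ with columns in $\mathcal N-x_\circ$, include the set
$$\{i:\|B^{-1}(x_i-x_\circ)\|_\infty\le4R/\sqrt{\tau_0}\}.$$
There are $O(1)$ such sets, and their moments can be computed directly in $O(nK^p)$ operations. It remains to prove adequacy with $\lambda=1+8pR_0/\sqrt{\tau_0}$. The proof of Theorem 3.5 then applies unchanged.

Choose $x_\circ\in\mathcal N$ in the core $\mathcal C_0$ of $\theta^*$, and let $z_\circ=\Gamma^{-1}(x_\circ-\mu)$. For a unit vector $v$, (3) gives
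$$\frac1n\sum_iw_i\big(v^\top(z_i-z_\circ)\big)^2\ge\tau.$$
Outside $\mathcal C_0$, the squares are at most $4\|z_i\|^2$. By (4) with $\varepsilon=1/4$, those indices contribute at most $\tau/2$. Inside $\mathcal C_0$, the squares are at most $4R_0^2$. Therefore at least $\tau_0n/(16R_0^2)$ indices of $\mathcal C_0$ satisfy
$$\big(v^\top(z_i-z_\circ)\big)^2\ge\tau_0/4,$$
and the net contains one of them.

Choose $B$ to maximize $|\det B|$ among the net points in $\mathcal C_0$. The preceding paragraph shows that $B$ is nonsingular. By Cramer's rule, the symmetric convex set $\Gamma^{-1}B[-1,1]^p$ contains $z_i-z_\circ$ for all these net points. Its support function is thus at least $\sqrt{\tau_0}/2$ on unit vectors, so it contains the centered ball of that radius. It also lies in the centered ball of radius $2pR_0$. Dilating by $4R/\sqrt{\tau_0}$ and using $\|z_\circ\|\le R_0\le R$ gives (5). ∎

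*Proof of Corollary 4.2.* By affine equivariance, take the original draws $X_i$ to be standard Gaussian. Almost surely, each hyperplane contains at most $p+\gamma n$ observations, so (E) holds for large $n$.

The ellipsoid defining $\mathcal C_0$ contains more than $(\kappa-\gamma)n$ original draws. By the uniform law of large numbers for ellipsoids (Vapnik and Chervonenkis, 1971), its Gaussian measure is at least $(\kappa-\gamma)/2$ for large $n$. Its volume is therefore bounded below, so $\det\Gamma\ge c_1>0$ at every global minimizer.

Since $\kappa+\gamma<1$, we can fix $t$ with $(1+\alpha/t^2)^{-p/2}>\kappa+\gamma$. For every replacement,
$$\tau(0,tI)\ge\frac1n\sum_i e^{-\alpha\|X_i\|^2/(2t^2)}-\gamma-\kappa,$$
and the right side has a positive limit almost surely. Thus $F^*\ge c_2>0$ for large $n$. Both constants depend only on $p,\alpha,\gamma$, and $\tau(\theta^*)=F^*(\det\Gamma)^\alpha\ge c_2c_1^\alpha$. ∎

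*Proof of Theorem 4.3.* We use the curve $\varphi(t)=(t,t^2,\dots,t^{p-1},t^{p+1})$ from the degeneracy lower bounds of Erickson (1999). The edge determinant of the simplex with vertices $\varphi(t_0),\dots,\varphi(t_p)$ has absolute value
$$|t_0+\dots+t_p|\prod_{j<l}|t_j-t_l|.\tag{8}$$

Let $a_1,\dots,a_N$ be the integers. Let $\ell$ be the largest integer with $\kappa(N+\ell)-\ell\ge p-1$, and put $n=N+\ell$. Then $0\le\ell\le N$, $\kappa n\ge p+2$, and
$$\ell+p-1\le\kappa n<\ell+p-\kappa.\tag{9}$$
The sample consists of $\ell$ copies of $\varphi(0)=0$ and the points $\varphi(a_i+\xi)$. The rational number $\xi\in(0,1/(2p+2)]$ is chosen below.

No $p$ of the numbers $a_i+\xi$ sum to zero. By (8), a hyperplane through the origin contains at most $\ell+p-1$ observations. Any other hyperplane meets the curve in at most $p+1$ points. Hence (E) holds.

*Suppose no $p$ of the $a_i$ sum to zero.* If $\mathcal C_0$ contains the origin, then by (9) it contains at least $p$ other points. Together with the origin, these give a determinant (8) of at least $2^{-p-1}$.

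Otherwise, $\mathcal C_0$ contains at least $p+2$ distinct curve points. Two of their $(p+1)$-subsets have parameter sums differing by at least 1, so one of them has determinant at least $1/2$. In both cases, Hadamard's inequality gives
$$F^*\le(\det\Gamma)^{-\alpha}\le\big(2^{p+1}(2R_0)^p\big)^\alpha=:C_0.$$

*Suppose some $p$ of the $a_i$ sum to zero.* Let $B$ have the corresponding curve points as columns. By (8),
$$0<|\det B|\le p\xi(2U+1)^{p(p+1)/2}.$$
Evaluate $F$ at the map $z=sB^{-1}x$, where $s^2=\kappa/(p\alpha)$. By (9), the total weight is at least $\ell+p-\kappa/2>\kappa n+\kappa/2$. Therefore
$$F^*\ge\frac{\kappa}{2n}\,s^{p\alpha}|\det B|^{-\alpha}.$$
Taking $\xi=(NU)^{-C}$, with a large integer $C=C(p,\alpha)$, makes this exceed $8C_0$. A factor-2 approximation separates the two cases. ∎
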